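\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\dist}{\mathrm{dist}}

\title{Instance-Optimal Distortion for Prior-Independent $b$-Matching\\ in One Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ordinal mechanisms that divide $m$ items among agents with additive values and quotas $b_1,\dots,b_n$ summing to $m$. The agents draw their values independently from unknown distributions under which each agent's set of $b_i$ favorite items is uniformly random. Caragiannis, Gkatzelis, and Homrighausen proved that the optimal worst-case distortion is $e/(e-1)$ and came within a factor of $1.0765$ of the optimal distortion for every quota vector. They asked whether this factor, the \emph{distortion gap}, can be $1$, preferably with a one-pass mechanism. We show that it can. A sequential form of the fair contention resolution rule of Feige and Vondr\'ak has distortion exactly $(1-\prod_i(1-b_i/m))^{-1}$, which is optimal even among ordinal mechanisms that know the distributions.

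We then prove that the same mechanism remains exactly optimal well outside this model. It is optimal for arbitrary quotas and numbers of item copies, even if an item may be up to $\lambda$ times more likely to be a favorite, for an unknown $1\le\lambda\le m/\max_i b_i$. With single copies, quotas summing to $m$, and unbiased favorites, it is also optimal when the agents are only $k$-wise independent, for every even $k$. Finally, for the original model with uniformly random arrivals, we show that the optimal distortion gap is $(1+\sqrt3)/2\approx1.366$; the previous bounds were $4/3$ and $e/(e-1)$.
\end{abstract}

\section{Introduction}

In a $\bb$-matching problem, $m$ items are to be divided among $n$ agents, and agent $i$ may receive at most $b_i$ of them. An \emph{ordinal} mechanism sees how each agent ranks the items but not the values behind the rankings. Its \emph{distortion} is the factor by which its social welfare falls short of the optimum. For adversarial values this factor is large: it is $\Omega(\sqrt n)$ already for one-to-one matching with normalized values~\cite{FFZ14}.

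Caragiannis, Gkatzelis, and Homrighausen~\cite{CGH26} showed that the picture changes when values are random. In their model the quotas sum to $m$, the agents are independent, and the set of the $b_i$ top items of agent $i$ is uniformly distributed. The distributions are otherwise arbitrary, and the mechanism is \emph{prior-independent}, i.e., it is told nothing about them. They proved that the optimal distortion, in the worst case over quota vectors, is $e/(e-1)$.

Since many quota vectors allow a smaller distortion, they also introduced the \emph{distortion gap}, which compares a mechanism with the best mechanism for each quota vector separately. They obtained a gap of $1.0765$ with a three-phase mechanism that revokes some of its assignments, and a gap of $2-2/e\approx1.264$ in one pass over the agents. They left open the optimal distortion of a given quota vector, the existence of a simple (ideally one-pass) mechanism with gap $1$, and the case of favorites that are not uniform. These problems lead to the question that we address here:

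\begin{center}
\emph{Can one sequential, prior-independent mechanism have optimal distortion on every instance,\\ and how much of the model does its optimality depend on?}
\end{center}

\subsection{Our Results}

Most of our results concern one mechanism, which we call \emph{Sampled Last} (SL). It samples an agent with probability proportional to her quota, places her last, and orders the others uniformly at random. Each agent in turn takes those of her $b_i$ favorite items that are still available.

\paragraph{A distortion gap of one (Section~\ref{sec:tight}).}
In the model of~\cite{CGH26}, the distortion of SL on every quota vector is
\[
\Bigl(1-\prod_{i=1}^n\Bigl(1-\frac{b_i}{m}\Bigr)\Bigr)^{-1}.
\]
No ordinal mechanism does better, even if it knows the distributions (Theorem~\ref{thm:main}). Thus both gaps above drop to $1$, and the per-instance lower bound of~\cite{CGH26} is tight.

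\paragraph{Multiple copies and biased favorites (Section~\ref{sec:tight}).}
The analysis rests on a symmetry of the random order. For a fixed item, the number of competitors who precede an agent has the \emph{same distribution for all agents}, however unequal the quotas are. This lets us drop the assumption that quotas sum to $m$, give each item any number of copies, and assume only that an item is a favorite of agent $i$ with probability at most $\lambda b_i/m$. For independent agents we find the optimal distortion of every such instance. SL attains it simultaneously for all $1\le\lambda\le m/\max_i b_i$, and a reweighted version that uses $\lambda$ attains it for larger $\lambda$ (Theorem~\ref{thm:general}). For single copies and quotas summing to $m$, SL has the optimal worst-case distortion $\lambda/(1-e^{-\lambda})$ for every $\lambda\ge1$, without knowing $\lambda$ (Corollary~\ref{cor:bias}). The $e/(e-1)$ guarantee of~\cite{CGH26} is the case $\lambda=1$.

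\paragraph{Correlated agents (Section~\ref{sec:corr}).}
Next we return to the model of~\cite{CGH26} and weaken independence across agents to $k$-wise independence. For every even $k$ and every quota vector, SL again has exactly the optimal distortion (Theorem~\ref{thm:kwise}). For pairwise independent agents this distortion is $2/(1+\sum_i(b_i/m)^2)$.

\paragraph{Secretary mechanisms (Section~\ref{sec:secretary}).}
The order used by SL is uniform except for its last position, and this exception matters. In the model of~\cite{CGH26} with uniformly random arrivals, the optimal distortion gap is exactly $(1+\sqrt3)/2$ (Theorems~\ref{thm:sec-lower} and~\ref{thm:sec-upper}). This improves both the lower bound $4/3$ and the upper bound $e/(e-1)$ of~\cite{CGH26}.

\paragraph{Incentives (Section~\ref{sec:extensions}).}
In the same model, SL is Bayesian incentive compatible, as are the mechanisms of~\cite{CGH26}. No constant distortion survives if we ask for dominant strategies instead. For one-to-one matching, the optimal distortion of strategyproof prior-independent ordinal mechanisms is $(1+o(1))\ln n/\ln\ln n$ (Theorem~\ref{thm:sp}).

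\subsection{Related Work}

Distortion was introduced by Procaccia and Rosenschein~\cite{PR06}; see~\cite{AFSV21} for a survey. Deng, Gao, and Zhang~\cite{DGZ17} and Gao and Zhang~\cite{GZ19} analyzed Random Priority under random values. The closest work to ours is~\cite{CGH26}. From it we take the model, the distortion gap, and the reduction of welfare guarantees to the probability of receiving a favorite item.

That reduction turns the allocation of each item into a problem of \emph{contention resolution}, a connection not used in~\cite{CGH26}. Suppose that agents request one item independently, with probabilities $x_i$. Feige and Vondr\'ak~\cite{FV06} gave a rule that grants every request with the same probability $(1-\prod_i(1-x_i))/\sum_i x_i$. On a single-copy item, SL selects the winner with exactly the probabilities of their rule. In particular, the upper bound in Theorem~\ref{thm:main} can be deduced from their lemma. Kashaev and Santiago~\cite{KS21} extended the rule to $c$ copies and proved that it is optimal in the worst case over $\xx$. When $\sum_i x_i=c$, their rule also agrees with the one that SL induces. We therefore claim no novelty for the single-item selection rule. Our analysis adds an identity for the underlying order (Lemmas~\ref{lem:identity} and~\ref{lem:law}), which gives optimality on each instance across supplies, biases, and even degrees of independence.

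For a given distribution of requests, optimal contention resolution schemes can be obtained by linear programming~\cite{CVZ14}, also in the form of lotteries over orders~\cite{Zhao25}. These lotteries depend on the distribution and on the supply. Gupta, Hu, Kehne, and Levin~\cite{GHKL24} determined the worst-case guarantee for one item under $k$-wise independence up to $O(1/n)$. Their constants are the limits of our bounds in Section~\ref{sec:corr} for equal quotas; our bounds are exact for each quota vector.

Our secretary mechanism uses the random-order scheme of Lee and Singla~\cite{LS18} in one of its two cases. Our lower bound for that model has one large agent and many small ones, like the $\sqrt3-1$ bound of Correa, Saona, and Ziliotto~\cite{CSZ21} for the prophet secretary problem.

\section{Preliminaries}

An \emph{instance} consists of agents $[n]$ with integer quotas $1\le b_i\le m$ and items $[m]$, where item $g$ has $c_g\ge1$ copies. We write $b_{\max}=\max_i b_i$ and $c=\min_g c_g$. A \emph{matching} gives each agent $i$ a set $M_i\subseteq[m]$ with $|M_i|\le b_i$, so that each item $g$ lies in at most $c_g$ of these sets. An instance is \emph{standard} if all $c_g=1$ and $\sum_i b_i=m$; these are the instances of~\cite{CGH26}.

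Agent $i$ has a value $v_{ig}\ge0$ for item $g$. The social welfare of a matching is $\SW=\sum_i\sum_{g\in M_i}v_{ig}$, and $\OPT$ is its maximum over all matchings. The values are drawn from a joint distribution $\F$, called the \emph{profile}, with $0<\E[\OPT]<\infty$. Each agent ranks the items by value, breaking ties uniformly at random and independently of everything else. Her \emph{type} $\theta_i$ consists of her values and her ranking. Her top $b_i$ items form her set $T_i$ of \emph{favorites}. Except in Section~\ref{sec:corr} and in Lemmas~\ref{lem:upper} and~\ref{lem:lower}, the types of different agents are independent.

A profile has \emph{unbiased favorites} (UF) if each $T_i$ is a uniformly random $b_i$-subset of $[m]$. More generally, call $\xx=(x_1,\dots,x_n)$ \emph{admissible} if $b_i/m\le x_i\le1$ for all $i$. A profile is \emph{$\xx$-bounded} if $\Pr[g\in T_i]\le x_i$ for all $i$ and $g$. For $\lambda\ge1$, it is \emph{$\lambda$-biased} if this holds with $x_i=\min\{1,\lambda b_i/m\}$. Every UF profile is $1$-biased.

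An ordinal mechanism knows the instance, receives the rankings, and returns a possibly random matching. Mechanisms are prior-independent unless we call them \emph{prior-aware}, in which case they also receive $\F$. The distortion of a mechanism on an instance, for a class of profiles, is the supremum of $\E[\OPT]/\E[\SW]$ over the class. For a standard instance and UF profiles we denote it by $\dist(\M,\bb)$. The distortion gap of $\M$ is
\[
\sup_{\bb}\ \frac{\dist(\M,\bb)}{\inf_{\M'}\dist(\M',\bb)} .
\]
A \emph{one-pass} mechanism visits the agents in some, possibly random, order and fixes each bundle before it sees the later rankings. It is a \emph{secretary} mechanism if the order is uniformly random and independent of the types.

For a vector $\xx$ and $A\subseteq[n]$, let $X=\sum_i x_i$ and $x^A=\prod_{j\in A}x_j$, and let $\xx_{-A}$ be $\xx$ without the coordinates in $A$. The elementary symmetric polynomials are $S_r(\xx)=\sum_{|A|=r}x^A$, with $S_0=1$. With $N$ a sum of independent Bernoulli variables of means $x_1,\dots,x_n$, define
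\[
\rho(\xx,c)=\frac{\E[\min\{N,c\}]}{X}.
\]
For a standard instance we abbreviate $\rho_{\bb}=\rho(\bb/m,1)=1-\prod_i(1-b_i/m)$.

All our upper bounds use the following argument of~\cite{CGH26}, stated here with explicit conditioning.

\begin{lemma}\label{lem:upper}
Suppose that for all $i$ and $g$ we have $\Pr[g\in M_i\mid\theta_i]\ge q$ almost surely on the event $g\in T_i$. Then $\E[\SW]\ge q\cdot\E[\OPT]$.
\end{lemma}

\begin{proof}
Conditioning on $\theta_i$ shows that the expected value of agent $i$ is at least $q\cdot\E[\sum_{g\in T_i}v_{ig}]$. No matching gives her more than $\sum_{g\in T_i}v_{ig}$. Summing over $i$ proves the lemma.
\end{proof}

\section{Tight Distortion Bounds for Every Instance}\label{sec:tight}

In this section we show that the optimal distortion for $\xx$-bounded profiles is $1/\rho(\xx,c)$. We first prove the lower bound and then present the mechanism that meets it.

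\subsection{A Lower Bound for Prior-Aware Mechanisms}

The per-instance lower bound of~\cite{CGH26} relies on the mechanism not knowing which agent has nonzero values. We move this uncertainty into the distribution, so that knowing the profile does not help.

\begin{theorem}\label{thm:lower}
On every instance and for every admissible $\xx$, every ordinal mechanism, even a prior-aware one, has distortion at least $1/\rho(\xx,c)$ for $\xx$-bounded profiles. If $\xx=\bb/m$, this holds already for UF profiles.
\end{theorem}

We give the construction in a form that we will reuse in Section~\ref{sec:corr}. Fix an item $g^*$, a number $\varepsilon\in(0,1)$, and a random set $R\subseteq[n]$ whose marginals $x_i=\Pr[i\in R]$ are admissible. The profile $\F_\varepsilon$ first draws $R$ and then does the following, independently for each agent $i$.
\begin{itemize}
\item It draws $T_i$ uniformly among the $b_i$-sets that contain $g^*$ if $i\in R$, and among those that avoid $g^*$ otherwise. (If $b_i=m$, then $x_i=1$ and the second case does not arise.)
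\item It draws a scale $s_i$, independently of everything else, which equals $1$ with probability $\varepsilon$ and $\varepsilon^2$ otherwise.
\item It sets $v_{ig^*}=s_i$ if $g^*\in T_i$, and $v_{ig}=\varepsilon^2s_i$ for $g\in T_i\setminus\{g^*\}$. All other values are $0$.
\end{itemize}
Item $g^*$ is a favorite of agent $i$ with probability $x_i$, and any other item is with probability $(b_i-x_i)/(m-1)\le b_i/m\le x_i$. If $x_i=b_i/m$, then $T_i$ is uniform. Each type depends only on the event $i\in R$ and on private randomness. Hence the types are independent, or $k$-wise independent, whenever these events are.

\begin{lemma}\label{lem:lower}
Under $\F_\varepsilon$, every prior-aware ordinal mechanism satisfies
\[
\frac{\E[\OPT]}{\E[\SW]}\ge\frac{(1-\varepsilon)^{n-1}X}{\E[\min\{|R|,c_{g^*}\}]+\varepsilon\sum_i b_i}.
\]
\end{lemma}

\begin{proof}
Consider the event that $i\in R$ and that $i$ is the only agent with scale $1$. It has probability $x_i\varepsilon(1-\varepsilon)^{n-1}$ and implies $\OPT\ge1$. These events are disjoint for different $i$, so $\E[\OPT]\ge\varepsilon(1-\varepsilon)^{n-1}X$.

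The scales do not affect the rankings, so they are independent of the pair consisting of $R$ and the returned matching. At most $\min\{|R|,c_{g^*}\}$ agents of $R$ receive $g^*$, and each of them has scale $1$ with probability $\varepsilon$. Every assignment other than $g^*$ to an agent of $R$ with scale $1$ is worth at most $\varepsilon^2$. Thus $\E[\SW]\le\varepsilon\,\E[\min\{|R|,c_{g^*}\}]+\varepsilon^2\sum_i b_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $g^*$ with $c_{g^*}=c$, and let $R$ contain each agent $i$ independently with probability $x_i$. Apply Lemma~\ref{lem:lower} and let $\varepsilon\to0$.
\end{proof}

\subsection{The Sampled Last Mechanism}

Algorithm~\ref{alg:sl} defines a one-pass mechanism $\SL(\xx)$ for any positive weights $\xx$. Scaling all weights by a common factor does not change it. We write $\SL$ for $\SL(\bb)$.

\begin{algorithm}[h]
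\caption{The Sampled Last mechanism $\SL(\xx)$}\label{alg:sl}
\begin{algorithmic}[1]
\State Sample an agent $\ell$, choosing agent $j$ with probability $x_j/X$
\State Order the agents other than $\ell$ uniformly at random and append $\ell$
\For{each agent $i$ in this order}
\State $M_i\gets\{g\in T_i:\text{some copy of $g$ is unassigned}\}$
\State Give agent $i$ one copy of each item in $M_i$
\EndFor
\State \Return $(M_1,\dots,M_n)$
\end{algorithmic}
\end{algorithm}

Let $B_i$ be the set of agents who precede $i$. Agent $i$ receives a favorite item $g$ exactly when fewer than $c_g$ agents of $B_i$ have $g$ as a favorite. The distribution of $B_i$ depends on $i$, but the following weighted sums do not.

\begin{lemma}\label{lem:identity}
Under $\SL(\xx)$, for every agent $i$ and every integer $r\ge0$,
\[
\sum_{A\subseteq[n]\setminus\{i\},\ |A|=r}x^A\cdot\Pr[A\subseteq B_i]=\frac{S_{r+1}(\xx)}{X}.
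\]
\end{lemma}

\begin{proof}
Fix a set $A$ in the sum. If $\ell=i$, then $A\subseteq B_i$. If $\ell\in A$, then $A\not\subseteq B_i$. Otherwise, $i$ is the last member of $A\cup\{i\}$ with probability $1/(r+1)$. Hence
\[
X\cdot\Pr[A\subseteq B_i]=x_i+\frac1{r+1}\sum_{j\notin A\cup\{i\}}x_j .
\]
Multiply by $x^A$ and sum over $A$. The first term produces $x^C$ once for every $(r+1)$-set $C$ that contains $i$. The second produces $x^C/(r+1)$ exactly $r+1$ times for every $(r+1)$-set $C$ that avoids $i$. The total is $S_{r+1}(\xx)$.
\end{proof}

\paragraph{Standard instances.}
Lemma~\ref{lem:identity} and inclusion--exclusion already settle the distortion gap.

\begin{theorem}\label{thm:main}
On every standard instance, $\dist(\SL,\bb)=1/\rho_{\bb}$, and no ordinal mechanism, even a prior-aware one, has smaller distortion for UF profiles. In particular, $\SL$ is a one-pass mechanism with distortion gap $1$.
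\end{theorem}

\begin{proof}
Let $\xx=\bb/m$, so that $X=1$. Fix a UF profile and condition on a type $\theta_i$ with $g\in T_i$. For $A\subseteq[n]\setminus\{i\}$, all agents of $A$ precede $i$ and have $g$ as a favorite with probability $x^A\Pr[A\subseteq B_i]$. By inclusion--exclusion and Lemma~\ref{lem:identity},
\begin{equation}\label{eq:exact}
\Pr[g\in M_i\mid\theta_i]=\sum_{r\ge0}(-1)^rS_{r+1}(\xx)=1-\prod_j(1-x_j)=\rho_{\bb}.
\end{equation}
Lemma~\ref{lem:upper} gives $\dist(\SL,\bb)\le1/\rho_{\bb}$, and Theorem~\ref{thm:lower} gives the matching lower bound.
\end{proof}

\paragraph{General instances and biased favorites.}
We now allow arbitrary quotas, supplies, and bounds $\xx$.

\begin{theorem}\label{thm:general}
On every instance and for every admissible $\xx$, the distortion of $\SL(\xx)$ for $\xx$-bounded profiles is exactly $1/\rho(\xx,c)$. This is optimal even among prior-aware ordinal mechanisms. In particular, on every instance, the single mechanism $\SL$ is optimal for UF profiles and for $\lambda$-biased profiles with any $1\le\lambda\le m/b_{\max}$.
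\end{theorem}

The proof uses the whole distribution of the number of competitors ahead of an agent.

\begin{lemma}\label{lem:law}
Let $Y_1,\dots,Y_n$ be independent Bernoulli variables with means $x_1,\dots,x_n$, independent also of the order of $\SL(\xx)$. Let $N=\sum_jY_j$ and $N_i=\sum_{j\in B_i}Y_j$. Then, for every agent $i$ and every integer $r\ge0$,
\[
\Pr[N_i=r]=\frac{\Pr[N>r]}{X}.
\]
\end{lemma}

\begin{proof}
Expand $(1+z)^{N_i}=\prod_{j\in B_i}(1+zY_j)$ and take expectations. For $z\ne0$, Lemma~\ref{lem:identity} gives
\begin{align*}
X\cdot\E\bigl[(1+z)^{N_i}\bigr]
&=\sum_{r\ge0}z^rS_{r+1}(\xx)=\frac{\prod_j(1+zx_j)-1}{z}\\
&=\E\Bigl[\frac{(1+z)^N-1}{z}\Bigr]=\E\Bigl[\sum_{r=0}^{N-1}(1+z)^r\Bigr]=\sum_{r\ge0}\Pr[N>r]\,(1+z)^r .
\end{align*}
Both ends are polynomials in $1+z$, and comparing their coefficients proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
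Fix an $\xx$-bounded profile and condition on a type $\theta_i$ with $g\in T_i$. The events $g\in T_j$, for $j\ne i$, are independent of each other and of the order, and have probabilities at most $x_j$. We may thus couple them with the variables of Lemma~\ref{lem:law} so that $g\in T_j$ implies $Y_j=1$. Agent $i$ then receives $g$ whenever $N_i<c$, and so
\begin{equation}\label{eq:general}
\Pr[g\in M_i\mid\theta_i]\ge\Pr[N_i<c]=\frac1X\sum_{r=0}^{c-1}\Pr[N>r]=\rho(\xx,c).
\end{equation}
Lemma~\ref{lem:upper} and Theorem~\ref{thm:lower} give the first two claims. For the last one, note that if $\lambda\le m/b_{\max}$, the relevant vector is $\xx=\lambda\bb/m$, and then $\SL(\xx)=\SL$.
\end{proof}

As an example, suppose that every item has $c$ copies and $\sum_ib_i\le cm$. Yan~\cite{Yan11} showed that $\rho(\xx,c)\ge1-e^{-c}c^c/c!$ whenever $X\le c$. The distortion of SL for UF profiles is therefore $1+O(1/\sqrt c)$. On standard instances, we also get a tight worst-case bound with no restriction on the bias.

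\begin{corollary}\label{cor:bias}
For every $\lambda\ge1$, the distortion of $\SL$ for $\lambda$-biased profiles is at most $\lambda/(1-e^{-\lambda})$ on every standard instance. No ordinal mechanism guarantees a smaller constant on all standard instances.
\end{corollary}

\begin{proof}
Let $x_i=\min\{1,\lambda b_i/m\}$. If $\lambda\le m/b_{\max}$, then $X=\lambda$, and by Theorem~\ref{thm:general} the distortion is $\lambda/(1-\prod_i(1-x_i))\le\lambda/(1-e^{-\lambda})$.

Otherwise some $x_j$ equals $1$, so $\rho(\xx,1)=1/X$. Since $b_i/m\ge(X/\lambda)\cdot(x_i/X)$ for all $i$, the probability of any order under $\SL$ is at least $X/\lambda$ times its probability under $\SL(\xx)$. By~\eqref{eq:general}, SL delivers each favorite item with conditional probability at least $1/\lambda$. By Lemma~\ref{lem:upper}, its distortion is at most $\lambda$.

For the lower bound, apply Theorem~\ref{thm:lower} with $n=m\ge\lambda$ and unit quotas. It gives $\lambda/(1-(1-\lambda/n)^n)$, which tends to $\lambda/(1-e^{-\lambda})$.
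\end{proof}

\section{Correlated Agents}\label{sec:corr}

We now relax independence across agents. A profile is \emph{$k$-wise independent} if the types of any $k$ or fewer agents are independent. Lemma~\ref{lem:identity} equalizes every term of the inclusion--exclusion formula separately, so SL remains optimal when that formula has to be truncated.

\begin{theorem}\label{thm:kwise}
Let $k\ge2$ be even. On every standard instance, the distortion of $\SL$ for $k$-wise independent UF profiles is exactly $1/\rho_{\bb,k}$, where
\[
\rho_{\bb,k}=\sum_{r=1}^k(-1)^{r-1}S_r(\bb/m).
\]
No ordinal mechanism, even a prior-aware one, has smaller distortion for this class.
\end{theorem}

\begin{proof}
Let $\xx=\bb/m$, so that $X=1$. For the lower bound, define for $A\subseteq[n]$
\[
\pi(A)=\sum_{B\supseteq A,\ |B|\le k}(-1)^{|B\setminus A|}x^B=x^A\sum_{r=0}^{k-|A|}(-1)^rS_r(\xx_{-A}),
\]
which is $0$ if $|A|>k$. Every non-negative vector satisfies $(r+1)S_{r+1}\le S_1S_r$, and here $S_1(\xx_{-A})\le1$. The terms of the alternating sum are therefore non-increasing in absolute value, which gives $\pi(A)\ge0$. Moreover, for $C\subseteq[n]$,
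\[
\sum_{A\supseteq C}\pi(A)=\sum_{B\supseteq C,\ |B|\le k}x^B\sum_{C\subseteq A\subseteq B}(-1)^{|B\setminus A|}=
\begin{cases}x^C&\text{if }|C|\le k,\\0&\text{otherwise.}\end{cases}
\]
Taking $C=\emptyset$ shows that $\pi$ is a probability distribution. For $R\sim\pi$, the same identity shows that the events $i\in R$ are $k$-wise independent with probabilities $x_i$. By inclusion--exclusion, $\Pr[R\ne\emptyset]=\rho_{\bb,k}$; in particular, this number is positive. The profile $\F_\varepsilon$ built from $R$ is UF and $k$-wise independent, and Lemma~\ref{lem:lower} with $\varepsilon\to0$ gives the lower bound $1/\rho_{\bb,k}$.

For the upper bound, fix a $k$-wise independent UF profile and condition on a type $\theta_i$ with $g\in T_i$. Let $K$ be the number of agents in $B_i$ who have $g$ as a favorite. If $A\subseteq[n]\setminus\{i\}$ and $|A|\le k-1$, then all agents of $A$ have $g$ as a favorite with conditional probability $x^A$. Lemma~\ref{lem:identity} thus yields
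\[
\E\Bigl[\binom Kr\Bigm|\theta_i\Bigr]=S_{r+1}(\xx)\qquad\text{for }0\le r\le k-1.
\]
The sum $\sum_{r=0}^{k-1}(-1)^r\binom Kr$ equals $1$ when $K=0$. As $k$ is even, it equals $-\binom{K-1}{k-1}\le0$ when $K\ge1$. Taking expectations gives $\Pr[K=0\mid\theta_i]\ge\rho_{\bb,k}$, and Lemma~\ref{lem:upper} completes the proof.
\end{proof}

For $k=2$ we have $S_2(\xx)=(1-\sum_ix_i^2)/2$, so the optimal distortion is $2/(1+\sum_i(b_i/m)^2)$. On large one-to-one instances, the optimal distortion for $k=2,4,6$ tends to $2$, $8/5$, and $144/91$, respectively.

\section{Secretary Mechanisms}\label{sec:secretary}

In this section, instances are standard and profiles are UF with independent agents. By Theorem~\ref{thm:main}, the distortion gap of a mechanism $\M$ equals $\sup_{\bb}\rho_{\bb}\cdot\dist(\M,\bb)$. Throughout, we write $u=\sqrt3-1$. This is the positive root of $u+u^2/2=1$, and $1/u=(1+\sqrt3)/2$.

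\subsection{A Lower Bound on the Distortion Gap}

\begin{theorem}\label{thm:sec-lower}
Every secretary mechanism has distortion gap at least $(1+\sqrt3)/2$, even if it learns the whole arrival order at the start.
\end{theorem}

\begin{proof}
Let $d\ge2$ and $m=d^2$. Agent $1$ has quota $m-d$, and there are $d$ \emph{small} agents with quota $1$. Fix a secretary mechanism $\M$ and let $q_d=1/\dist(\M,\bb)$.

As in~\cite{CGH26}, consider for each $i$ the profile in which agent $i$ has value $1$ for the items of a uniformly random $b_i$-set and all other values are $0$. Under each of these profiles the rankings are independent and uniformly random, so $\M$ cannot distinguish them. On such rankings it must therefore satisfy
\begin{equation}\label{eq:each}
\E[|M_i\cap T_i|]\ge q_d\,b_i\qquad\text{for all }i.
\end{equation}

The number of agents who arrive after agent $1$ is uniform on $\{0,\dots,d\}$. Let $a_r\in[0,1]$ be the expectation of $|M_1|/m$ given that this number is $r$, and let $Z=\sum_{r=0}^da_r$. By~\eqref{eq:each},
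\[
q_d\Bigl(1-\frac1d\Bigr)\le\frac Z{d+1}\le1 .
\]
Given the order, the favorite item of an agent who arrives after agent $1$ is uniform and independent of $M_1$. Hence the expected number of small agents who miss their favorite item is at least
\[
\frac1{d+1}\sum_{r=0}^dr\,a_r\ge\frac1{d+1}\sum_{0\le r'<r\le d}a_{r'}a_r=\frac{Z^2-\sum_ra_r^2}{2(d+1)}\ge\frac{Z^2-Z}{2(d+1)}.
\]
By~\eqref{eq:each}, this expectation is at most $d(1-q_d)$. It follows that
\[
q_d\le1-\frac{Z^2-Z}{2d(d+1)}\le1-\frac{q_d^2}2\Bigl(1-\frac1d\Bigr)^2+\frac1{2d},
\]
and so $\limsup_{d\to\infty}q_d\le u$. Since $\rho_{\bb}\ge b_1/m=1-1/d$, the distortion gap is at least $1/u$.
\end{proof}

\subsection{A Matching Upper Bound}

The hard instance suggests turning a dominant agent away if she arrives too early. Our mechanism does this when such an agent exists, and otherwise follows Lee and Singla~\cite{LS18}.

Let $\xx=\bb/m$ and number the agents so that $x_1=\max_ix_i$. The mechanism draws $n$ independent uniform numbers from $[0,1]$ and gives the $r$-th smallest to the $r$-th arrival as her \emph{time}. The times of the agents are then independent and uniform. An agent $i$ with time $t$ is \emph{served} with probability $p_i(t)$, independently of the others, where
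\[
p_i(t)=\begin{cases}
e^{-x_it}&\text{if }x_1\le5/6,\\
0&\text{if }x_1>5/6,\ i=1,\text{ and }t<1-u,\\
1&\text{otherwise.}
\end{cases}
\]
A served agent receives all her available favorites, and any other agent receives nothing.

\begin{theorem}\label{thm:sec-upper}
This secretary mechanism has distortion gap at most $(1+\sqrt3)/2$ and distortion at most $e/(e-1)$ on every standard instance.
\end{theorem}

\begin{proof}
An item is available at time $t$ exactly when no agent served before $t$ has it as a favorite. So, conditioned on her type, agent $i$ receives any given favorite with probability
\begin{equation}\label{eq:time}
q_i=\int_0^1p_i(t)\prod_{j\ne i}\Bigl(1-x_j\int_0^tp_j(y)\,dy\Bigr)dt .
\end{equation}
By Lemma~\ref{lem:upper}, it suffices to show that $q_i\ge\max\{u\rho_{\bb},\,1-1/e\}$ for all $i$. Put $s=1-x_1=\sum_{j\ne1}x_j$. We will repeatedly use that $\prod_j(1-y_j)\ge1-\sum_jy_j$ for $y_j\in[0,1]$. In particular,
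\begin{equation}\label{eq:product}
1-\rho_{\bb}=\prod_j(1-x_j)\ge s(1-s).
\end{equation}

\emph{Case 1: $x_1\le5/6$.} The factor of agent $j$ in~\eqref{eq:time} equals $e^{-x_jt}$, so $q_i=\int_0^1e^{-t}dt=1-1/e$. If $x_1\ge1/2$, then $s\in[1/6,1/2]$ and~\eqref{eq:product} gives $1-\rho_{\bb}\ge5/36$. If $x_1<1/2$, we use that $1-y\ge4^{-y}$ on $[0,1/2]$, by convexity of $4^{-y}$, and get $1-\rho_{\bb}\ge1/4$. Either way,
\[
u\rho_{\bb}\le\frac{31}{36}\,u<0.631<1-\frac1e .
\]

\emph{Case 2: $x_1>5/6$.} Now $s<1/6$. By~\eqref{eq:time},
\[
q_1\ge\int_{1-u}^1(1-st)\,dt\ge u-\frac s2,
\]
and for $i\ne1$,
\[
q_i\ge\int_0^1\bigl(1-st-\max\{0,t-1+u\}\bigr)dt=1-\frac s2-\frac{u^2}2=u-\frac s2 .
\]
By~\eqref{eq:product} and $u\ge3/5$, we have $u\rho_{\bb}\le u(1-5s/6)\le u-s/2$. Finally, $u-s/2>u-1/12>1-1/e$.
\end{proof}

\section{Extensions and Open Problems}\label{sec:extensions}

The mechanisms of~\cite{CGH26} are Bayesian incentive compatible and extend to submodular valuations. Closing the distortion gap costs neither property.

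\begin{observation}
On standard instances, $\SL$ is Bayesian incentive compatible for every UF profile with independent agents.
\end{observation}

Indeed, suppose the other agents are truthful. By the calculation in~\eqref{eq:exact}, an agent who reports any $b_i$-set $T$ as her favorites obtains expected value $\rho_{\bb}\sum_{g\in T}v_{ig}$. This is largest for $T=T_i$.

\begin{observation}
The upper bounds of Sections~\ref{sec:tight}--\ref{sec:secretary} hold for XOS valuations, and hence for normalized monotone submodular ones, if each agent reports a most valuable $b_i$-set $T_i$ and these sets satisfy the stated assumptions on favorites.
\end{observation}

An XOS valuation $v_i$ is a maximum of non-negative additive functions. One of these functions agrees with $v_i$ on $T_i$ and is at most $v_i$ everywhere. Applying the proof of Lemma~\ref{lem:upper} to it gives $\E[v_i(M_i)]\ge q\cdot\E[v_i(T_i)]$, which is all that our upper bounds use.

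Dominant-strategy incentives, on the other hand, are costly. Call an ordinal mechanism \emph{strategyproof} if reporting her true ranking maximizes an agent's expected value, for all her additive values and all reports of the others. We prove the following in Appendix~\ref{app:sp}.

\begin{theorem}\label{thm:sp}
On the standard instance with $n$ agents of quota $1$, the optimal distortion of strategyproof prior-independent ordinal mechanisms, for UF profiles with independent agents, is $(1+o(1))\ln n/\ln\ln n$.
\end{theorem}

Several questions remain. For odd $k\ge3$, Theorem~\ref{thm:kwise} places the optimal distortion of a standard instance between $1/\rho_{\bb,k+1}$ and $1/\rho_{\bb,k-1}$, and we do not know its exact value. We also do not know the optimal distortion of each instance when limited independence is combined with multiple copies, or when valuations are subadditive. Finally, our lower bound correlates the values that one agent has for different items. What is the optimal distortion of a given quota vector when these values are i.i.d.?

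\appendix

\section{Proof of Theorem~\ref{thm:sp} (Strategyproof Mechanisms)}\label{app:sp}

We assume that $n$ is large. By Stirling's formula, both integers $L$ chosen below are $(1+o(1))\ln n/\ln\ln n$.

\subsection*{The Lower Bound}

Fix a strategyproof mechanism with distortion $1/q$ and an item $g^*$. For each item $h$, fix a ranking $\sigma_h$ that puts $h$ first and, if $h\ne g^*$, puts $g^*$ second. Let $t_1,\dots,t_n$ be independent uniformly random items, and let agent $i$ have ranking $\sigma_{t_i}$. Write $p_{i,g}(t)$ for the probability that $i$ receives $g$ when the top items are $t=(t_1,\dots,t_n)$. Let $a_i=p_{i,g^*}(g^*,t_{-i})$, which does not depend on $t_i$.

Give agent $i$ value $1$ for $g^*$ when $t_i=g^*$. Let all other values of all agents be at most $\delta$, with each agent's values determined by her top item and strictly decreasing along her ranking. This is a UF profile with $\E[\OPT]\ge1/n$ and $\E[\SW]\le\E[a_i]/n+n\delta$. Letting $\delta\to0$ gives $\E[a_i]\ge q$ for every $i$.

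An agent with $t_i\ne g^*$ may have values arbitrarily close to $1$ for her first two items and arbitrarily close to $0$ for the rest. She must not gain by reporting $\sigma_{g^*}$, so
\begin{equation}\label{eq:sp}
p_{i,t_i}(t)+p_{i,g^*}(t)\ge a_i\qquad\text{whenever }t_i\ne g^*.
\end{equation}

Let $L$ be the largest integer with $L!\le n/\ln^4n$. Let $H_i$ be the set of items other than $g^*$ that are the top item of at least $L$ agents other than $i$. Its expected size $\mu$ does not depend on $i$, and
\[
\mu\ge(n-1)\binom{n-1}Ln^{-L}\Bigl(1-\frac1n\Bigr)^{n-1-L}=(1+o(1))\frac n{e\,L!}=\Omega(\ln^4n).
\]
When balls are thrown independently into bins, non-decreasing functions of the loads of two different bins have non-positive covariance~\cite{DR98}. Hence $\mathrm{Var}(|H_i|)\le\mu$. As $0\le a_i\le1$, we obtain
\[
\E\bigl[a_i|H_i|\bigr]\ge\mu\,\E[a_i]-\E\bigl[\bigl||H_i|-\mu\bigr|\bigr]\ge q\mu-\sqrt\mu .
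\]

Now sum~\eqref{eq:sp} over the set $W=\{i:t_i\in H_i\}$ and take expectations. Since $t_i$ is uniform and independent of $(a_i,H_i)$, we have $\E[|W|]=\mu$, and the right-hand side becomes $\frac1n\sum_i\E[a_i|H_i|]\ge q\mu-\sqrt\mu$. On the left-hand side, $\sum_ip_{i,g^*}(t)\le1$. The agents of $W$ form groups of size at least $L+1$ that share a top item, so $\sum_{i\in W}p_{i,t_i}(t)\le|W|/(L+1)$. Therefore $q\mu-\sqrt\mu\le1+\mu/(L+1)$, that is,
\[
q\le\frac1{L+1}+\frac1{\sqrt\mu}+\frac1\mu=(1+o(1))\frac{\ln\ln n}{\ln n}.
\]

\subsection*{The Upper Bound}

Let $L$ now be the smallest integer with $L!\ge n\ln n$. Call an agent \emph{eligible} if no item is ranked first by $L$ or more of the other agents. The top item of an eligible agent is ranked first by at most $L$ agents in total. We can thus give every eligible agent her top item with probability exactly $1/L$, and assign nothing else.

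An agent's report does not affect her eligibility, so this mechanism is strategyproof. Under a UF profile, conditioned on her type, she fails to be eligible with probability at most
\[
n\binom{n-1}Ln^{-L}\le\frac n{L!}\le\frac1{\ln n}.
\]
By Lemma~\ref{lem:upper}, the distortion is at most $L/(1-1/\ln n)=(1+o(1))\ln n/\ln\ln n$. \qed

\end{document}
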